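\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Dimension-Free Local Minimax Bounds for\\ Bit-Constrained Mean Estimation and\\
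Strongly Convex Optimization under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can one optimize in $T$ rounds when each stochastic gradient is described in $B$ bits?
We answer the local form of this question for every noise distribution, dimension and horizon.
The data are i.i.d., their law is known up to a density ratio in $[1-r,1+r]$ with $r\le1/2$, and each
sample is encoded once, by an adaptively chosen encoder that cannot see earlier samples. For the mean
of any integrable random vector, we prove that the minimax squared Euclidean error lies between
$\Phi/(8\pi)$ and $3\Phi/2$, where $\Phi$ is the best bias--variance trade-off of a \emph{single fixed
compressor}. Sequential interaction and nonlinear decoding together therefore gain less than a factor
of $38$ over compressing and averaging. For every smooth strongly convex loss, the same functional,
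evaluated on the gradient at the hardest possible minimizer, determines the minimax optimization error
up to a factor $O(\kappa^3\log(e\kappa))$ in the condition number $\kappa$ and a factor of two in $r$.
For least squares with any nonsingular design the first factor is a universal constant. The lower
bounds allow the encoder to see the whole sample. All of these results hold for every constraint on
finite-output channels that is closed under preprocessing, including local privacy. The proof turns a
dual certificate of the compressor design problem into a prior on which a Fisher-trace bound is tight.
As applications we obtain finite-sample rates, up to constants, for Gaussian noise with any covariance
and for one-hot noise with largest probability at most $2/3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large models are now trained with gradients computed in eight-bit or four-bit formats
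\citep{tseng2025}. \citet{kim2026} asks for the converse to this practice: the number of steps that no
algorithm can avoid when it receives $B$ bits per gradient. For the loss $\frac12\norm{x-\theta}^2$
with noise $\mathcal N(0,\sigma^2I_d)$, that paper reduces optimization to compressed mean estimation,
bounds the Fisher trace of the transcript, and applies the van Trees inequality. It concludes that
error $\eps^2$ requires $T=\Omega\big((\sigma^2d/\eps^2)\max\{1,d/B\}\big)$ rounds.

This describes one loss and one noise law. Gradient noise can be anisotropic, sparse, clustered or
heavy-tailed, and it can change with the query. One would like to know the price of $B$ bits for the
problem at hand. A limit $T\to\infty$ with $d$ fixed does not settle this, because the number of steps
is often smaller than the dimension.

We show that both steps, the reduction and the Fisher-trace bound, extend to arbitrary noise at every
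finite $T$, and that together they are tight. Let $\nu$ be a reference law for a random vector $X$, and
suppose that the true law has density between $1-r$ and $1+r$ with respect to $\nu$. The quantity that
governs the problem is
\begin{equation}
\label{eq:phi}
  \Phi_{T,r}(\nu)=\inf_{C}\Big\{\frac{\Var_\nu(C)}{T}+r^2\,\Bias_\nu(C)^2\Big\}.
\end{equation}
The infimum is over $B$-bit compressors $C$ of one sample. The term $\Bias_\nu(C)$ measures how far a
bounded reweighting of $\nu$ can move the mean of $X-C$ (Definition~\ref{def:comp}). No protocol or
estimator appears in \eqref{eq:phi}.

\paragraph{Contributions and their status.} Each item is proved below. The only moment assumption in
items 1--3 is integrability.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Mean estimation for every law} (Theorems~\ref{thm:est} and~\ref{thm:upper}(a)). For all
$\nu,d,B,T$ and $r\le1/2$, the minimax squared error of sequentially interactive protocols satisfies
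\[
  \frac{1}{8\pi}\,\Phi_{T,r}(\nu)\;\le\;\Est_{T,r}(\nu)\;\le\;(1+r)\,\Phi_{T,r}(\nu).
\]
The upper bound averages the outputs of one compressor. The lower bound is the main contribution.
\item \textbf{Optimization for every smooth strongly convex loss} (Theorems~\ref{thm:opt}
and~\ref{thm:upper}(b)). Suppose the objectives are $\mu$-strongly convex and $L$-smooth, and put
$\kappa=L/\mu$. Let $\Phi^\star_{T,r}$ be the supremum of \eqref{eq:phi} over the gradient laws at all
points that minimize some objective in the neighborhood. For $r\le1/4$ the minimax optimization error
satisfies
\[
  \Opt_{T,2r}\;\ge\;\frac{\Phi^\star_{T,r}}{4100\,L\kappa\ln(e\kappa)},
  \qquad
  \Opt_{T,r}\;\le\;\frac{8\kappa^2\,\Phi^\star_{T,r}}{L}.
\]
The lower bound lets the encoder see the raw sample, and the upper bound compresses only gradients.
For least squares one can take $\kappa=3$, however ill-conditioned the design
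(Corollary~\ref{cor:ls}).
\item \textbf{Other constraints.} Items 1 and 2 hold, with the same constants, for any class of
finite-output channels closed under preprocessing. Examples are local differential privacy, privacy
together with a bit budget, and transmission over a fixed noisy link.
\item \textbf{Explicit rates} (Propositions~\ref{prop:spec} and~\ref{prop:onehot}). We evaluate the
estimation risk for Gaussian noise (when $T\ge r^{-2}$) and for one-hot noise (when no probability
exceeds $2/3$). For a spectrum decaying like $i^{-\gamma}$ with $1<\gamma<2$, in high dimension, the
rate $1/T$ needs polynomially many bits in $T$ in the first case and logarithmically many in the second.
\end{enumerate}

The lower bound has three ingredients. If no compressor is good, the minimax theorem supplies a vector
field $S$ that correlates with $X$, that no admissible channel can describe, and that factors through
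a bounded vector $v$. We then perturb the density by a bounded function of a Gaussian projection of
$v$. The van Trees inequality uses only the \emph{average} derivative of the mean, so this nonlinearity
costs a constant, whereas truncating a Gaussian prior typically costs a logarithm. Finally, the score
of the perturbed law is $S$ times a bounded weight, and the weight can be absorbed into the channel.

\section{Related Work}
\label{sec:related}

\paragraph{Bit-constrained optimization.} \citet{mayekar2020} and \citet{acharya2021} determine
worst-case rates over classes of oracles with bounded norm, \citet{menart2025} treat nonsmooth losses,
and \citet{kim2026} treats the isotropic Gaussian oracle. Each lower bound uses a hard instance built
for its class. Our bounds apply to any given loss and reference law. Optimizing through repeated
constrained mean estimation is standard \citep{feldman2017}, as are geometrically growing batches
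\citep{friedlander2012}.

\paragraph{Communication-constrained estimation.} Sharp rates for Gaussian means and discrete
distributions, and general methods for lower bounds, appear in
\citet{zhang2013,braverman2016,han2018,acharya2020}. We take from \citet{barnes2020} and
\citet{barnes2021} the expression of a message's Fisher trace through conditional means of the score,
and its use with the van Trees inequality. These methods start from a parametric family chosen by the
analyst. We show that a family giving the right answer always exists in our neighborhoods. In one
dimension and with one bit, see \citet{kipnis2022} for asymptotic efficiency, \citet{lau2026} and
\citet{miao2026} for optimal rates with and without interaction, and \citet{jiang2026} for minimax
unbiased compression.

\paragraph{Instance-dependent bounds (closest prior work).} \citet{chen2021} estimate a discrete
distribution $p$ with error $O\big((1+\norm p_{1/2}/2^B)/T\big)$ for large $T$. Their local lower bound
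matches up to a factor $\log d$. It assumes $T\gtrsim d^3\log d/\norm p_{1/2}$ and a largest
probability in $(1/2,2/3)$. Proposition~\ref{prop:onehot} gives matching bounds at every $T$, as one
case of a theorem about all laws. Their neighborhoods differ from ours, and their scheme does not need
a reference law. Under local privacy, \citet{rohde2020} and \citet{duchi2024} describe risks by moduli
of continuity. Such two-point quantities do not in general capture squared Euclidean error in high
dimension. To our knowledge, no characterization for arbitrary laws with constants free of $d$, $B$
and $T$ has been published.

\paragraph{Duality and linear estimators.} In Gaussian models with a fixed observation scheme, linear
estimators are nearly minimax over hyperrectangles \citep{donoho1990} and, up to a logarithm, over
ellitopes \citep{juditsky2018}. Lower bounds are extracted from dual solutions by
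\citet{polyanskiy2019} for scalar functionals and by \citet{edmonds2020} for non-interactive local
privacy. We follow this general idea. Here the observations are not Gaussian and the channel is chosen
adaptively. Our prior resembles the Gaussian rounding used for Grothendieck-type inequalities
\citep{alon2006}.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Conventions.} Sample spaces are standard Borel and $\norm\cdot$ is the Euclidean norm. The
symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Fix $\beta\in(0,1]$.
For a probability measure $P$, let
\[
  \Hc_r(P)=\{h\in L^\infty(P):\ \E_Ph=0,\ |h|\le r,\ \E_Ph^2\le\beta^2r^2\},\qquad P_h=(1+h)P .
\]
The main case is $\beta=1$, where the last condition is void. Smaller $\beta$ also restricts the
$\chi^2$ divergence, and no constant below depends on $\beta$. The set $\Hc_r(P)=r\Hc_1(P)$ is convex,
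symmetric and weak-$*$ compact. As a radius of uncertainty, $r$ always lies in $(0,1/2]$.

\begin{definition}[Constraint and protocol]
\label{def:protocol}
A \emph{channel} is a Markov kernel $W(m\mid z)$ with a finite output alphabet. A \emph{constraint}
$\Wc$ is a nonempty class of channels, on arbitrary input spaces, that is closed under preprocessing:
any Markov kernel followed by a channel in $\Wc$ is again in $\Wc$. The \emph{$B$-bit constraint}
$\Wc_B$, for an integer $B\ge1$, consists of all channels with at most $2^B$ outputs.

A \emph{$T$-round protocol} has a public coin $U$ independent of the i.i.d.\ samples $Z_1,\dots,Z_T$.
In round $t$ it chooses $W_t\in\Wc$ as a function of $(U,M_{1:t-1})$ and receives
$M_t\sim W_t(\cdot\mid Z_t)$. Its output is a function of $(U,M_{1:T})$.
\end{definition}

A constraint $\Wc$ is fixed from now on. For a law $\nu$ on $\R^d$ with a finite first moment, define
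\[
  \Est_{T,r}(\nu)=\inf_{\text{protocols}}\ \sup_{h\in\Hc_r(\nu)}\E\norm{\hat\theta-\E_{\nu_h}X}^2,
\]
where the samples have law $\nu_h$ and $\hat\theta$ is the output.

\begin{definition}[Optimization problem]
\label{def:opt}
A problem consists of a law $P$, a loss $\ell(x;z)$ and a stochastic gradient $g(x;z)$, both
$P$-integrable for each $x\in\R^d$. For every $h\in\Hc_{1/2}(P)$ we assume that
$F_h(x)=\E_{P_h}\ell(x;Z)$ is $\mu$-strongly convex and $L$-smooth on $\R^d$, and that
$\nabla F_h(x)=\E_{P_h}g(x;Z)$. Let $x_h^\star$ be the minimizer of $F_h$ and $\kappa=L/\mu$. With samples
from $P_h$ and output $\hat x$, put
\[
  \Opt_{T,r}=\inf_{\text{protocols}}\ \sup_{h\in\Hc_r(P)}\E\big[F_h(\hat x)-F_h(x_h^\star)\big].
\]
The set of \emph{possible minimizers} is $\Xc_r=\{x^\star_h:h\in\Hc_r(P)\}$. We write $\nu_x$ for the law
of $g(x;Z)$ under $P$.
\end{definition}

\begin{remark}[What the encoder sees]
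Call a protocol \emph{first-order} if $W_t$ depends on $Z_t$ only through $g(x_t;Z_t)$, for a query
$x_t$ determined by $(U,M_{1:t-1})$. For $\Wc_B$ this is the $B$-bit oracle of \citet{kim2026}. Our
lower bounds cover all protocols, and our optimizer is first-order. Protocols know $\ell$, $g$ and the
reference law, but not $h$.
\end{remark}

\begin{definition}[Compressor]
\label{def:comp}
A compressor of $X\sim\nu$ draws a public index $J$ from a distribution on a finite set, independently
of $X$. It passes $X$ through a channel $W_J\in\Wc$ to obtain $M$, and outputs a vector
$C=C(J,M)\in\R^d$. Its \emph{mean map} is $c(x)=\E[C\mid X=x]$, and
\[
  \Var_\nu(C)=\E\norm{C-\E C}^2,\qquad
  \Bias_\nu(C)=\sup_{h\in\Hc_1(\nu)}\big\lVert\E_\nu[h(X)(X-c(X))]\big\rVert .
\]
Define $\Phi_{T,r}(\nu)$ by \eqref{eq:phi}, and let $\Phi^\star_{T,r}=\sup_{x\in\Xc_r}\Phi_{T,r}(\nu_x)$.
\end{definition}

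The compressor $C=0$ shows that $\Phi_{T,r}(\nu)$ is finite. Directly from \eqref{eq:phi},
\begin{equation}
\label{eq:scaling}
  \Phi_{nT,r}\ge\Phi_{T,r}/n\quad(n\ge1),\qquad \Phi_{T,r/2}\ge\Phi_{T,r}/4 .
\end{equation}

\section{The Reduction}
\label{sec:reduction}

For the quadratic of \citet{kim2026}, a minimizer is a mean. For a general loss the Hessian depends on
the unknown law, so a minimizer does not determine the gradient at any other point. We recover the
gradient by feedback: we mix artificial data into the samples so as to cancel the current estimate, and
use the optimizer to find the direction of the remaining error.

\begin{lemma}[Optimizers estimate gradients]
\label{lem:reduction}
Let $r\le1/4$ and $\bar x\in\Xc_r$. For every integer $m\ge0$,
\[
  \Est_{(m+1)T,r}(\nu_{\bar x})\;\le\;e^{-m/\kappa}\,\Est_{T,r}(\nu_{\bar x})+8L\,\Opt_{T,2r}.
\]
\end{lemma}

\begin{proof}
Write $\bar x=x^\star_{\bar h}$ with $\bar h\in\Hc_r(P)$, and $X=g(\bar x;Z)$. Given a sample of $X$ from a
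perturbation of $\nu_{\bar x}$, the encoder can draw $Z$ from its conditional law under $P$ given $X$.
This is preprocessing, and it yields a sample from $P_h$, where $h\in\Hc_r(P)$ is the perturbation
composed with $X$. Since $\E_PX$ is known, the task is to estimate $y=\E_P[hX]$.

The vector $y$ lies in the compact convex set $\mathcal G=\{\E_P[h'X]:h'\in\Hc_r(P)\}$. Fix $\zeta>0$.
Let $R$ be projection onto $\mathcal G$ followed by rounding to a finite net of $\mathcal G$, fine enough
that
\[
  \norm{y'-R(u)}^2\le\norm{y'-u}^2+\zeta\qquad(y'\in\mathcal G,\ u\in\R^d).
\]
For each net point $\hat y$ fix $\hat h\in\Hc_r(P)$ with $\E_P[\hat hX]=\hat y$. Spend $T$ rounds on a
nearly optimal estimator and apply $R$. This gives a net point $\hat y$ with
$\E\norm{y-\hat y}^2\le\Est_{T,r}(\nu_{\bar x})+2\zeta$. Then repeat the following step $m$ times.

The encoder keeps each new sample with probability $1/2$. Otherwise it substitutes a draw from
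$(1+2\bar h-\hat h)P$, which is a probability measure because $3r<1$. This is again preprocessing. Given
the past, the resulting samples are i.i.d.\ from $P_{h'}$, where
\[
  h'=\bar h+\tfrac12(h-\hat h)\in\Hc_{2r}(P).
\]
On these samples, with a fresh coin, run a $T$-round optimizer whose worst-case error is at most
$\Opt_{T,2r}+\zeta$. Call its output $\hat x$, put $s=\bar x-\hat x$, and replace $\hat y$ by
$R(\hat y+2\mu s)$.

To analyze the step, let $\Delta=y-\hat y$ before the update and
$G=F_{h'}(\hat x)-F_{h'}(x^\star_{h'})$. Since $\nabla F_{\bar h}(\bar x)=0$, we have
$\nabla F_{h'}(\bar x)=\Delta/2$. Strong convexity and then smoothness give
\[
  \ip{\Delta/2}{s}\;\ge\;F_{h'}(\bar x)-F_{h'}(\hat x)+\frac\mu2\norm s^2
  \;\ge\;\frac{\norm\Delta^2}{8L}-G+\frac\mu2\norm s^2 .
\]
Expanding the square, $\norm{\Delta-2\mu s}^2\le(1-1/\kappa)\norm\Delta^2+8\mu G$. So one step multiplies
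the mean squared error by at most $1-1/\kappa$ and adds at most $8\mu(\Opt_{T,2r}+\zeta)+\zeta$. Sum the
geometric series, use $\mu\kappa=L$, and let $\zeta\to0$.
\end{proof}

Lemma~\ref{lem:reduction} concerns gradients at points of $\Xc_r$. Elsewhere the gradient may be much
harder to compress, so a matching algorithm has to stay in $\Xc_r$, which need not be convex. The next
lemma, a form of the scalarization principle of multiobjective optimization, allows this.

\begin{lemma}[Possible minimizers suffice as queries]
\label{lem:pareto}
For every $u\in\R^d$ there is $u^+\in\Xc_r$ such that $F_h(u^+)\le F_h(u)$ for all $h\in\Hc_r(P)$.
\end{lemma}

\begin{proof}
The function $D(h)=\min_x\{F_h(x)-F_h(u)\}\le0$ is an infimum of weak-$*$ continuous functions of $h$.
It therefore attains its maximum over $\Hc_r(P)$ at some $h^\circ$. Put $u^+=x^\star_{h^\circ}$. Given
$h\in\Hc_r(P)$ and $t\in(0,1)$, let $h_t=(1-t)h^\circ+th$ and $u_t=x^\star_{h_t}$. Then
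\[
  D(h^\circ)\ge D(h_t)\ge(1-t)D(h^\circ)+t\,[F_h(u_t)-F_h(u)],
\]
so $F_h(u_t)-F_h(u)\le D(h^\circ)\le0$. Also
$\norm{u_t-u^+}\le\norm{\nabla F_{h_t}(u^+)}/\mu=t\norm{\nabla F_h(u^+)}/\mu$. Let $t\to0$.
\end{proof}

\section{A Base Lower Bound}
\label{sec:base}

In this section $X\sim\nu$ is integrable. For a bounded vector-valued function $S=S(X)$ with
$\E_\nu S=0$, define
\[
  q(S)^2=\sup_{W\in\Wc}\E\big\lVert\E[S\mid M]\big\rVert^2
  =\sup_{W\in\Wc}\sum_m\frac{\norm{\E_\nu[S\,W_m]}^2}{\E_\nu W_m},
\]
where $W_m=W(m\mid X)$ and $0/0=0$. For $\Wc_B$, this is the variance of $S$ explained by its best
clustering into $2^B$ cells.

\begin{lemma}[Bounded weights can be absorbed]
\label{lem:weight}
If $w=w(X)$ takes values in $[0,1]$, then $q(wS-\E_\nu[wS])^2\le2\,q(S)^2$.
\end{lemma}

\begin{proof}
Let $W\in\Wc$ and $p_m=\E_\nu W_m$. Define a channel $W'$ that keeps its input $x$ with probability
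$w(x)$, otherwise replaces it by a fresh draw from $\nu$, and then applies $W$. Then $W'\in\Wc$ and
$W'_m=wW_m+(1-w)p_m$. Hence $\E_\nu W'_m\le2p_m$. Because $\E_\nu S=0$,
\[
  \E_\nu[SW'_m]=\E_\nu[wSW_m]-p_m\E_\nu[wS]=\E_\nu\big[(wS-\E_\nu[wS])\,W_m\big].
\]
The sum for $wS-\E_\nu[wS]$ and $W$ is thus at most twice the sum for $S$ and $W'$.
\end{proof}

Call $(A,v)$ a \emph{test pair} if $A$ is a $d\times n$ matrix and $v=v(X)\in\R^n$ satisfies
\[
  \E_\nu v=0,\qquad\norm v\le1,\qquad\E_\nu\norm v^2\le\beta^2 .
\]

\begin{lemma}[Lower bound from a test pair]
\label{lem:base}
For every test pair $(A,v)$ with $A\neq0$, writing $S=Av$,
\[
  \Est_{T,r}(\nu)\;\ge\;\frac{\big(\E_\nu\ip SX\big)^2}{4\pi\norm A_F^2/r^2+8\,T\,q(S)^2}.
\]
\end{lemma}

\begin{proof}
We use the matrix-weighted van Trees argument of \citet{gill1995}, written out in full.

\emph{The prior.} Write $v=a\hat v$ with $a=\norm v$ and $\norm{\hat v}=1$, taking $\hat v$ to be a fixed
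unit vector where $v=0$. Let $\psi(t)=(2\pi)^{-1/2}\int_0^te^{-s^2/2}\,ds$, so that $|\psi|\le1/2$. For
$\omega\in\R^n$ put
\[
  h_\omega=r\Big(a\,\psi(\ip\omega{\hat v})-\E_\nu\big[a\,\psi(\ip\omega{\hat v})\big]\Big).
\]
This function is centered, $|h_\omega|\le r$, and $\E_\nu h_\omega^2\le r^2\beta^2/4$. So
$h_\omega\in\Hc_r(\nu)$. Draw $\omega\sim\mathcal N(0,I_n)$, let the samples have law $\nu_{h_\omega}$, and
let $\theta(\omega)=\E_\nu[(1+h_\omega)X]$. With $\bar r=r/\sqrt{2\pi}$ and
$w_\omega=\exp(-\ip\omega{\hat v}^2/2)\in(0,1]$,
\begin{equation}
\label{eq:score}
  A\nabla_\omega h_\omega=\bar r\,\big(w_\omega S-\E_\nu[w_\omega S]\big).
\end{equation}
At each $x$ the variable $\ip\omega{\hat v(x)}$ is standard normal, so $\E_\omega w_\omega(x)=1/\sqrt2$.
Since $\E_\nu S=0$, it follows that
\begin{equation}
\label{eq:numerator}
  \E_\omega\sum_{i,j}A_{ij}\,\partial_j\theta_i(\omega)
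  =\E_\omega\E_\nu\ip{X}{A\nabla_\omega h_\omega}=\frac{\bar r}{\sqrt2}\,\E_\nu\ip SX .
\end{equation}

\emph{The weighted Fisher trace.} Fix a protocol and a value of its public coin. The transcript
$\Pi=M_{1:T}$ takes finitely many values, with probabilities
\[
  \mathcal L_\omega(m_{1:T})=\prod_{t=1}^T\E_\nu\big[(1+h_\omega)\,W_t(m_t\mid X)\big],
\]
where $W_t$ is determined by $m_{1:t-1}$. The support does not depend on $\omega$, because
$1/2\le1+h_\omega\le3/2$. The vector $A\nabla_\omega\log\mathcal L_\omega(\Pi)$ is a sum of $T$ terms, one for
each factor. Given $\omega$ and $M_{1:t-1}$, the $t$-th term has mean zero. With $W=W_t$, its conditional
second moment is
\[
  \sum_m\frac{\norm{\E_\nu[W_m\,A\nabla_\omega h_\omega]}^2}{\E_\nu[(1+h_\omega)W_m]}
  \;\le\;2\bar r^2\,q\big(w_\omega S-\E_\nu[w_\omega S]\big)^2\;\le\;4\bar r^2q(S)^2,
\]
by \eqref{eq:score} and Lemma~\ref{lem:weight}. Let $f$ be the joint density of $(\omega,\Pi)$ and let
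$\Xi=A\nabla_\omega\log f=-A\omega+A\nabla_\omega\log\mathcal L_\omega(\Pi)$. All cross terms vanish, so
\begin{equation}
\label{eq:denominator}
  \E\norm\Xi^2\le\norm A_F^2+4\bar r^2\,T\,q(S)^2 .
\end{equation}

\emph{Integration by parts.} The functions $\theta(\omega)$ and $\mathcal L_\omega$ are bounded and have
bounded continuous derivatives in $\omega$. Integrating by parts for each transcript gives
\[
  \E\ip{\hat\theta(\Pi)-\theta(\omega)}{\Xi}=\E_\omega\sum_{i,j}A_{ij}\,\partial_j\theta_i(\omega).
\]
By Cauchy--Schwarz, \eqref{eq:numerator} and \eqref{eq:denominator},
\[
  \E\norm{\hat\theta-\theta(\omega)}^2\;\ge\;
  \frac{(\bar r^2/2)\,\big(\E_\nu\ip SX\big)^2}{\norm A_F^2+4\bar r^2Tq(S)^2}.
\]
Since $2/\bar r^2=4\pi/r^2$, this is the stated bound. Average over the public coin, and note that the
worst-case risk is at least the Bayes risk.
\end{proof}

\section{The Bound for Every Distribution}
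\label{sec:main}

Lemma~\ref{lem:base} needs a good test pair. Duality provides one in the required form.

\begin{lemma}[Dual certificate]
\label{lem:dual}
Let $\varphi=\sqrt{\Phi_{T,r}(\nu)/2}$ and $\eta\in(0,1)$. There is a test pair $(A,v)$ with
$\norm A_F=1$ such that $S=Av$ satisfies
\[
  \E_\nu\ip SX\;\ge\;(1-\eta)\,\varphi\,\big(1/r+\sqrt T\,q(S)\big).
\]
\end{lemma}

\begin{proof}
Choose unit vectors $u_1,\dots,u_n\in\R^d$ with $\max_j\ip{u_j}y\ge(1-\eta)\norm y$ for all $y$. Let
\[
  \mathcal S=\Big\{\sum_{j=1}^n\alpha_jh_ju_j:\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ h_j\in\Hc_1(\nu)\Big\}
  \subset L^\infty(\nu;\R^d).
\]
This is the convex hull of finitely many weak-$*$ compact convex sets, so it is weak-$*$ compact and
convex. Let $\mathcal C\subset L^1(\nu;\R^d)$ be the set of mean maps of compressors with $\E C=0$ and
$\E\norm C^2\le T\varphi^2$. It contains $0$. It is convex, because the public index can select between
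two compressors.

By \eqref{eq:phi}, each of these compressors has $r^2\Bias_\nu(C)^2\ge2\varphi^2-\varphi^2$. Hence
\[
  \inf_{c\in\mathcal C}\ \max_{S\in\mathcal S}\ \E_\nu\ip S{X-c(X)}\;\ge\;(1-\eta)\varphi/r .
\]
The payoff is affine and continuous in each argument. By the minimax theorem \citep{sion1958}, which
needs only one of the two convex sets to be compact, some $S\in\mathcal S$ satisfies
\[
  \E_\nu\ip SX\;\ge\;(1-\eta)\varphi/r+\sup_{c\in\mathcal C}\E_\nu\ip S{c(X)} .
\]
For a channel $W\in\Wc$ with $\tau^2=\E\norm{\E[S\mid M]}^2>0$, consider the compressor
$C=\sqrt T\varphi\,\E[S\mid M]/\tau$. Its mean map lies in $\mathcal C$ and has
$\E_\nu\ip S{c(X)}=\sqrt T\varphi\,\tau$. So the supremum is at least $\sqrt T\varphi\,q(S)$.

Finally, write $S=\sum_j\alpha_jh_ju_j$. Put $v_j=\sqrt{\alpha_j}\,h_j$, and let $A$ have columns
$\sqrt{\alpha_j}\,u_j$. Then $S=Av$ and $\norm A_F=1$. The vector $v$ is centered, and
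$\norm v^2=\sum_j\alpha_jh_j^2$ is at most $1$ and has mean at most $\beta^2$.
\end{proof}

\begin{theorem}[Mean estimation]
\label{thm:est}
For every constraint $\Wc$, every law $\nu$ on $\R^d$ with a finite first moment, every $T\ge1$ and every
$r\le1/2$,
\[
  \Est_{T,r}(\nu)\;\ge\;\frac{\Phi_{T,r}(\nu)}{8\pi}.
\]
\end{theorem}

\begin{proof}
Insert the pair from Lemma~\ref{lem:dual} into Lemma~\ref{lem:base}. The numerator is at least
$(1-\eta)^2\varphi^2\,(r^{-2}+Tq(S)^2)$. The denominator is at most $4\pi\,(r^{-2}+Tq(S)^2)$. Let
$\eta\to0$.
\end{proof}

\begin{theorem}[Optimization]
\label{thm:opt}
For every constraint $\Wc$, every problem as in Definition~\ref{def:opt}, every $T\ge1$ and every
$r\le1/4$,
\[
  \Opt_{T,2r}\;\ge\;\frac{\Phi^\star_{T,r}}{4100\,L\kappa\ln(e\kappa)} .
\]
\end{theorem}

\begin{proof}
Fix $\bar x\in\Xc_r$ and write $\Phi=\Phi_{T,r}(\nu_{\bar x})$. In Lemma~\ref{lem:reduction}, bound the left
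side from below by Theorem~\ref{thm:est} and \eqref{eq:scaling}. On the right side use
$\Est_{T,r}(\nu_{\bar x})\le2\Phi$, from the independent Theorem~\ref{thm:upper}(a) below. This gives
\[
  \frac{\Phi}{8\pi(m+1)}\;\le\;2e^{-m/\kappa}\,\Phi+8L\,\Opt_{T,2r}.
\]
Let $\Lambda=\ln(e\kappa)\in[1,\kappa]$ and $m=\lceil8\kappa\Lambda\rceil$. Then $m+1\le10\kappa\Lambda$ and
\[
  e^{m/\kappa}\ge e^8\kappa^8\ge320\pi\kappa\Lambda\ge32\pi(m+1).
\]
So the first term on the right is at most half of the left side. Therefore
$8L\,\Opt_{T,2r}\ge\Phi/(160\pi\kappa\Lambda)$. Use $1280\pi<4100$ and take the supremum over $\bar x$.
\end{proof}

\section{Achievability: Compress and Average}
\label{sec:upper}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let $\Wc$ be any constraint, $T\ge1$ and $r\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item For every $\nu$ with a finite first moment, $\Est_{T,r}(\nu)\le(1+r)\,\Phi_{T,r}(\nu)$. This remains
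true if protocols may only average independent copies of one compressor.
\item For every problem as in Definition~\ref{def:opt}, $\Opt_{T,r}\le8\kappa^2\,\Phi^\star_{T,r}/L$. This
remains true if protocols must be first-order.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Adding a constant to $C$ changes neither $\Var_\nu(C)$ nor $\Bias_\nu(C)$, so assume
$\E_\nu C=\E_\nu X$. Under $\nu_h$ the mean of $X-C$ is $\E_\nu[h(X)(X-c(X))]$, whose norm is at most
$r\,\Bias_\nu(C)$. The variance of $C$ under $\nu_h$ is at most
$\E_{\nu_h}\norm{C-\E_\nu C}^2\le(1+r)\Var_\nu(C)$. The average of $n$ copies thus has mean squared error
at most
\begin{equation}
\label{eq:average}
  (1+r)\Var_\nu(C)/n+r^2\,\Bias_\nu(C)^2 .
\end{equation}
Take $n=T$ and the infimum over $C$.

(b) Fix $\Phi'>\Phi^\star_{T,r}$. For each $x\in\Xc_r$ choose a compressor $C_x$ for $\nu_x$ whose value in
\eqref{eq:phi} is at most $\Phi'$. Under $P_h$, the law of $g(x;Z)$ is the perturbation of $\nu_x$ by
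$\E_P[h\mid g(x;Z)]$, which belongs to $\Hc_r(\nu_x)$. By \eqref{eq:average}, $n\le T$ rounds at $x$ give
an estimate $\hat g$ with
\[
  \E\norm{\hat g-\nabla F_h(x)}^2\le\tfrac32\,(T/n)\,\Phi' .
\]
One step of the algorithm moves from $x$ to $(x-\hat g/L)^+\in\Xc_r$, as defined in
Lemma~\ref{lem:pareto}. Compressors take finitely many values, so only finitely many iterates can occur
and all choices are measurable. Write $G(x)=F_h(x)-F_h(x_h^\star)$. Lemma~\ref{lem:pareto}, smoothness,
and $\norm{\nabla F_h(x)}^2\ge2\mu G(x)$ give
\begin{align*}
  G\big((x-\hat g/L)^+\big)
  &\le G(x)-\frac{\norm{\nabla F_h(x)}^2}{2L}+\frac{\norm{\hat g-\nabla F_h(x)}^2}{2L}\\
  &\le\varrho^2\,G(x)+\frac{\norm{\hat g-\nabla F_h(x)}^2}{2L},
  \qquad\text{where }\varrho=1-\frac1{2\kappa}.
\end{align*}

Start at $x_0^\star$, the minimizer for $h=0$, and let $\Var$ and $\Bias$ refer to its compressor. Splitting
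the gradient into the mean map and the remainder,
\[
  \norm{\nabla F_h(x_0^\star)}=\norm{\E_P[h\,g(x_0^\star;Z)]}
  \le r\sqrt{\Var}+r\,\Bias\le\sqrt{(1+r^2T)\Phi'}\le\sqrt{2T\Phi'} .
\]
Hence $G(x_0^\star)\le T\Phi'/\mu=\kappa T\Phi'/L$.

Let $m\ge0$ be the least integer with $T\varrho^m<2\kappa$. Take steps indexed by $j=m-1,\dots,0$, using
$n_j=\lfloor T\varrho^j/(2\kappa)\rfloor$ rounds in step $j$. Then $\sum_jn_j\le T$ and
$n_j\ge T\varrho^j/(4\kappa)$. The last iterate has expected gap at most
\[
  \varrho^{2m}\,\frac{\kappa T\Phi'}L+\sum_{j<m}\varrho^{2j}\,\frac{6\kappa\varrho^{-j}\Phi'}{2L}
  \;\le\;\frac{2\kappa^2\Phi'}L+\frac{6\kappa^2\Phi'}L .
\]
Let $\Phi'$ decrease to $\Phi^\star_{T,r}$.
\end{proof}

The theorems can be applied after any linear change of variables. Thus $\kappa$ only has to compare the
Hessians with one fixed matrix.

\begin{corollary}[Least squares and additive noise]
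\label{cor:ls}
Let $r\le1/4$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item Let $\ell(x;(a,y))=\frac12(\ip ax-y)^2$, where $(a,y)\sim P$ has finite second moments and
$H=\E_P[aa^\top]$ is nonsingular. Define $\Phi^\star_{T,r}$ using the laws of the whitened gradients
$H^{-1/2}a\,(\ip ax-y)$. Then, with universal constants,
\[
  \Opt_{T,r}\;\lesssim\;\Phi^\star_{T,r}\;\lesssim\;\Opt_{T,2r}.
\]
\item Let $\ell(x;z)=f(x)-\ip zx$, where $f$ is $\mu$-strongly convex and $L$-smooth and $P$ has a finite
first moment. Then
\[
  \frac{\Phi_{T,r}(P)}{L\kappa\ln(e\kappa)}\;\lesssim\;\Opt_{T,r}\;\lesssim\;\frac{\kappa^2\,\Phi_{T,r}(P)}L .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $h\in\Hc_{1/2}(P)$, the Hessian $\E_P[(1+h)aa^\top]$ lies between $H/2$ and $3H/2$. In the
variable $H^{1/2}x$, Theorems~\ref{thm:opt} and~\ref{thm:upper} apply with $\mu=1/2$ and $L=3/2$.

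(b) The law $\nu_x$ of $\nabla f(x)-Z$ is a reflected translate of $P$, so $\Phi_{T,r}(\nu_x)=\Phi_{T,r}(P)$
for all $x$ and $r$. Apply Theorem~\ref{thm:upper} at radius $r$, Theorem~\ref{thm:opt} at radius $r/2$,
and \eqref{eq:scaling}.
\end{proof}

\section{Explicit Rates}
\label{sec:rates}

In this section $\Wc=\Wc_B$ and $\beta=1$. For the loss $\frac12\norm x^2-\ip zx$ the optimization error
is exactly half the estimation error, so the formulas describe both. The proofs are in
Appendix~\ref{app:proofs}.

\begin{proposition}[Rates from the spectrum]
\label{prop:spec}
Let $T\ge r^{-2}$, and let $\nu$ have covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. For an
integer $n\ge1$ put
\[
  V(n)=\frac1T\sum_{i\le k}\lambda_i+\frac1{Tn}\Big(\sum_{i\le k}\sqrt{\lambda_i}\Big)^2,
  \qquad k=\min\big\{d,\ \lceil r^2T\rceil,\ \lceil r\sqrt{Tn}\,\rceil\big\}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
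\item If the standardized principal components have fourth moments at most $D$, then
$V(2^B)\lesssim\Est_{T,r}(\nu)\lesssim V(B)$, with constants depending only on $D$.
\item If $\nu$ is Gaussian, then $\Est_{T,r}(\nu)\asymp V(B)$.
\end{enumerate}
\end{proposition}

For $\nu=\mathcal N(0,\sigma^2I_d)$, part (b) reads
$\sigma^2\min\big\{r^2,\,(d/T)\max\{1,d/B\}\big\}$. This is the product form of \citet{kim2026}, capped by
the size of the neighborhood.

\begin{proposition}[One-hot noise]
\label{prop:onehot}
Let $X$ equal the basis vector $e_i$ with probability $p_i$, where $2/3\ge p_1\ge\dots\ge p_d>0$. For all
$T\ge1$, $B\ge1$ and $r\le1/2$,
\[
  \Est_{T,r}(\nu)\;\asymp\;\min_{0\le k\le d}\Big\{\frac1T\sum_{i\le k}p_i
  +\frac1{T2^B}\Big(\sum_{i\le k}\sqrt{p_i}\Big)^2+r^2\sum_{i>k}p_i^2\Big\}.
\]
\end{proposition}

\paragraph{Consequence.} Fix $\gamma\in(1,2)$ and $r=1/2$. Let $T\ge4$, and let $d$ be sufficiently large
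in terms of $T$, $B$ and $\gamma$. Compare Gaussian noise with $\lambda_i=i^{-\gamma}$ and one-hot noise with
$p_i\propto i^{-\gamma}$. By interlacing, their nonzero covariance eigenvalues decay at the same rate. With
constants depending on $\gamma$, the two risks are
\[
  \frac1T+(TB)^{-\gamma/2}\qquad\text{and}\qquad\frac1T+\big(T2^B\big)^{-(2\gamma-1)/(\gamma+1)} .
\]
Reaching order $1/T$ takes $B\asymp T^{2/\gamma-1}$ bits for the Gaussian law. For the one-hot law it takes
$B=\frac{2-\gamma}{2\gamma-1}\log_2T+O(1)$ bits.

\section{Discussion}
\label{sec:discussion}

\subsection{Practical reading}

The following statements hold within the model of Section~\ref{sec:setup}.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Compressor design determines the risk.} For a well-conditioned problem whose data law is
known up to a bounded ratio, gradient descent with the best compressor for \eqref{eq:phi} at each query
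is optimal, up to a constant and the doubling of $r$. Encoding the raw data does not improve on it.
\item \textbf{Bias can be essential at a finite horizon.} In the one-hot example, every unbiased
compressor has variance at least $(\sum_i\sqrt{p_i})^2/(9\cdot2^B)$ (Appendix~\ref{app:proofs}). For
$\gamma<2$ this diverges with $d$, while the optimal risk does not.
\item \textbf{Covariance does not determine the value of a bit.} The budget enters as $B$ for Gaussian
noise and as $2^B$ for one-hot noise.
\end{itemize}

\subsection{Limitations}

\paragraph{(L1) The results are local.} The optimal compressor depends on the reference law, and we do
not count the cost of learning that law. Gaussian shifts have unbounded density ratios, so the theorem
of \citet{kim2026} is not a literal special case of ours. Some restriction on the class is necessary,
since interaction does help for sparse and block-sparse means \citep{acharya2022}.

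\paragraph{(L2) Encoders have no memory.} Samples are independent, and each is encoded once. Error
feedback and temporally correlated noise are not covered.

\paragraph{(L3) Condition number and radius.} The optimization bounds differ by a factor
$O(\kappa^3\ln(e\kappa))$. Except for additive noise, they also compare radius $r$ with radius $2r$.

\paragraph{(L4) Computation.} We do not give efficient procedures for solving \eqref{eq:phi} or for
computing the point in Lemma~\ref{lem:pareto} in general.

\subsection{Open directions}

The sharp dependence on $\kappa$ remains to be found. It would also be useful to identify classes of
reference laws on which one protocol attains $\Phi_{T,r}$ without being told the law, and to find the
analogue of \eqref{eq:phi} for non-Euclidean error.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

Both upper bounds use importance sampling of coordinates, as in \citet{wangni2018} and \citet{chen2021}.
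Given $b_1,\dots,b_k>0$ and an integer $n\ge1$, put $\rho_i=\min\{1,\,n\sqrt{b_i}/\sum_j\sqrt{b_j}\}$. The
polytope $\{\rho\in[0,1]^k:\sum_i\rho_i\le n\}$ has integral vertices. So there is a public random set of
size at most $n$ that contains each $i$ with probability $\rho_i$. Moreover
\begin{equation}
\label{eq:sampling}
  \sum_{i\le k}\frac{b_i}{\rho_i}\le\sum_{i\le k}b_i+\frac1n\Big(\sum_{i\le k}\sqrt{b_i}\Big)^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
After a translation and a rotation, $X_i=\sqrt{\lambda_i}\,\xi_i$ with $\E\xi=0$ and $\E\xi\xi^\top=I$.
Constants in this proof may depend on $D$, which equals $3$ for a Gaussian.

\emph{Upper bound.} Draw a public threshold $\tau$ with density $\frac12(1+|\tau|)^{-2}$. From the single
bit $\Ind\{\xi_i>\tau\}$ form
\[
  2(1+|\tau|)^2\big(\Ind\{\xi_i>\tau\}-\Ind\{\tau<0\}\big).
\]
Given $\xi_i$, this has mean $\xi_i$ and second moment at most $\frac23(1+|\xi_i|)^3$. Let $k$ be as in
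$V(B)$. Sample at most $B$ of the first $k$ coordinates, using $b_i=\lambda_i$. Send one bit for each, and
rescale by $\sqrt{\lambda_i}/\rho_i$. Estimate all other coordinates by zero.

By \eqref{eq:sampling}, the average over $T$ rounds has variance $\lesssim V(B)$ under every $\nu_h$. It is
unbiased if $k=d$. Otherwise its squared bias is at most $r^2\lambda_{k+1}$, by Cauchy--Schwarz. In that
case $k\ge r^2T$ or $k^2\ge r^2TB$, and either inequality gives $V(B)\ge r^2\lambda_k$.

\emph{Lower bounds.} Take $n=2^B$ in (a) and $n=B$ in (b), with $k$ as in $V(n)$. For weights
$s_1,\dots,s_k>0$ with sum $\bar s$, we construct below a test pair with
\begin{equation}
\label{eq:three}
  \E\ip SX\gtrsim\sum_is_i\sqrt{\lambda_i},\qquad\norm A_F\lesssim\bar s,\qquad
  q(S)^2\lesssim\min\Big\{\sum_is_i^2,\ n\max_is_i^2\Big\}.
\end{equation}
All sums run over $i\le k$. Since $r^2T\ge1$, we have $k\le2r^2T$ and $k^2\le4r^2Tn$. With $s_i=1$,
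Lemma~\ref{lem:base} gives $\Est_{T,r}\gtrsim(\sum_i\sqrt{\lambda_i})^2/(Tn)$. With $s_i=\sqrt{\lambda_i}$ we
have $\bar s^2\le k\sum_i\lambda_i$, and the lemma gives $\Est_{T,r}\gtrsim\sum_i\lambda_i/T$. Together
these yield $\Est_{T,r}\gtrsim V(n)$.

To obtain \eqref{eq:three} in (b), let $\sigma_i$ be the sign of $\xi_i$ and
$v_i=\sqrt{s_i/\bar s}\,\sigma_i$. Let $A$ have columns $\sqrt{s_i\bar s}\,e_i$. Then $S_i=s_i\sigma_i$,
$\norm A_F=\bar s$, and $\E\ip SX=\sqrt{2/\pi}\sum_is_i\sqrt{\lambda_i}$. Clearly $q(S)^2\le\sum_is_i^2$. By
Pinsker's inequality and independence of the signs, with information measured in nats,
\[
  \sum_i\E\big[\E[\sigma_i\mid M]^2\big]\le2\sum_iI(\sigma_i;M)\le2I(\sigma;M)\le2B\ln2 .
\]
This gives the other bound on $q(S)$.

In (a), let $Q=\sum_i(s_i/\bar s)\,\xi_i^2$, $\chi=\Ind\{Q\le2D\}$ and $\xi_i'=\xi_i\chi-\E[\xi_i\chi]$. Put
$v_i=\sqrt{s_i/(8D\bar s)}\,\xi_i'$, and let $A$ have columns $\sqrt{8Ds_i\bar s}\,e_i$. Then $v$ is
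centered, $\norm v\le1$, $S_i=s_i\xi'_i$ and $\norm A_F^2=8D\bar s^2$. Since $\E[\xi_i^2Q]\le D$,
\[
  \E[\xi_i'\xi_i]=\E[\xi_i^2\chi]\ge1-\E[\xi_i^2Q]/(2D)\ge1/2 .
\]
The covariance of $\xi'$ is at most $I$, so $q(S)^2\le\sum_is_i^2$. For each message $m$, Jensen's
inequality gives
\[
  \Prob(M=m)\,\norm{\E[S\mid M=m]}^2\le\sup_{\norm u=1}\E\ip uS^2\le\max_is_i^2 .
\]
Summing over at most $2^B$ messages completes \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onehot}]
Write $X=e_Z$ and $K=2^B$.

\emph{Upper bound.} Fix $k$. Sample at most $K-1$ of the first $k$ symbols, using $b_i=p_i$. If $Z$ is among
them, send its position and output $e_Z/\rho_Z$. Otherwise send the remaining message and output $0$. The
variance is at most $\sum_{i\le k}p_i/\rho_i$, and $\Bias^2\le\sum_{i>k}p_i^2$. Apply \eqref{eq:sampling},
$K-1\ge K/2$, and Theorem~\ref{thm:upper}(a).

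\emph{Lower bound.} For weights $s_i>0$, let $v=(e_Z-p)/\sqrt2$ and $A=\sqrt2\,\diag(s)$. This is a test
pair, and $\E\ip SX=\sum_is_ip_i(1-p_i)\ge\frac13\sum_is_ip_i$. For any $W\in\Wc_B$,
\[
  \E\norm{\E[S\mid M]}^2\le\sum_is_i^2\,\E\big[\Prob(Z=i\mid M)^2\big]=\sum_is_i^2p_it_i,
\]
where $t_i=\sum_mW(m\mid e_i)\,\Prob(Z=i\mid M=m)$. Here $t_i\le1$ and $\sum_it_i\le K$. So
Lemma~\ref{lem:base} gives
\begin{equation}
\label{eq:onehot}
  \Est_{T,r}\gtrsim
  \frac{(\sum_is_ip_i)^2}{r^{-2}\sum_is_i^2+T\min\{\sum_is_i^2p_i,\ K\max_is_i^2p_i\}} .
\end{equation}

First take $s_i=\min\{p_i^{-1/2},\,p_i/b\}$. The sum $N=\sum_is_ip_i$ is positive, continuous and
nonincreasing in $b>0$, so we can choose $b$ with $N=r^2TKb$. Then $\sum_is_i^2\le N/b=r^2TK$ and
$s_i^2p_i\le1$. Hence \eqref{eq:onehot} gives $\Est_{T,r}\gtrsim N^2/(TK)=r^2bN$. Let $k_1$ be the number of
indices with $p_i^{3/2}\ge b$. Since $N=\sum_{i\le k_1}\sqrt{p_i}+\sum_{i>k_1}p_i^2/b$,
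\[
  \Est_{T,r}\gtrsim\frac1{TK}\Big(\sum_{i\le k_1}\sqrt{p_i}\Big)^2+r^2\sum_{i>k_1}p_i^2 .
\]

Next take $s_i=\min\{1,\,r^2Tp_i\}$ and $N'=\sum_is_ip_i$. Then $\sum_is_i^2\le r^2TN'$ and
$\sum_is_i^2p_i\le N'$. Let $k_2$ be the number of indices with $r^2Tp_i\ge1$. By \eqref{eq:onehot},
\[
  \Est_{T,r}\gtrsim\frac{N'}T=\frac1T\sum_{i\le k_2}p_i+r^2\sum_{i>k_2}p_i^2 .
\]
The sum of the last two right-hand sides dominates the stated expression at $k=\min\{k_1,k_2\}$.
\end{proof}

Finally we verify the claim about unbiased compressors in Section~\ref{sec:discussion}. Take
$s_i=p_i^{-1/2}$ in the last proof, so that $q(S)^2\le2^B$. If $c(X)=X$, then
\[
  \frac13\sum_i\sqrt{p_i}\;\le\;\E\ip SX=\E\ip{\E[S\mid J,M]}{C-\E C}\;\le\;\sqrt{2^B\,\Var_\nu(C)} .
\]

\end{document}
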